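# Instance-Optimal Semi-Random Matrix Completion via Adaptive Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank-$r$ matrix $M\in\mathbb R^{d\times d}$ whose entries are revealed independently, each with an unknown probability of at least $p$. Kelner, Li, Liu, Sidford and Tian [15] solved this *semi-random* problem to accuracy $\epsilon$ in nearly-linear time, for $\mu$-incoherent $M$ and $p=\mathrm{poly}(r,\mu,\log\frac d\epsilon)/d$. We remove the incoherence assumption, and match the information-theoretic threshold of each individual matrix up to a polylogarithmic factor.

Let $k$ be the largest integer such that the rows and the columns of $M$ each contain $k$ disjoint bases. Uniform samples at rate $p\le\frac1{4k}$ almost never determine $M$. Our algorithm recovers $M$ from noiseless semi-random samples once $p\gtrsim\frac{\log^{13}d}{k}$, whatever the accuracy, coherence or conditioning. Its runtime is linear in the input size, up to a polynomial in $d/k$, $\log\frac d\epsilon$ and the bit complexity.

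## 1 Introduction

Which low-rank matrices can be completed quickly? Since [2], the usual answer has been the incoherent ones. A rank-$r$ matrix is *$\mu$-incoherent* if the projections onto its row and column spaces have diagonal entries at most $\mu r/d$. Some assumption is needed, because sampling will miss a matrix with one nonzero entry. But incoherence excludes far more than this. Multiplying one row by a large number can raise $\mu$ from $1$ to about $d/r$, and it does not change which sets of entries determine the matrix.

We study this issue in the semi-random model [4, 15], where entry $(i,j)$ is revealed independently with an unknown probability $p_{ij}\ge p$. The main theorem of [15] recovers a $\mu$-incoherent matrix to accuracy $\epsilon$ when $p=Q/d$ for $Q=\mathrm{poly}(r,\mu,\log\frac d\epsilon)$. It takes time $O(mQ)$, where $m$ is the number of revealed entries. This guarantee has three limitations.

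- **Coherence.** It is vacuous for coherent matrices, even those determined by $\widetilde O(dr)$ random entries.
- **Sampling rate.** The polynomial $Q$ has large degree.
- **Accuracy.** The number of samples grows with the desired precision.

*Can a fast semi-random algorithm complete every matrix from nearly as few samples as determine it?*

### 1.1 Our results

We show that it can. Call $r$ linearly independent rows of $M$ a *row basis*, and likewise for columns. The *packing number* $k(M)$ is the largest $k$ such that $M$ has $k$ disjoint row bases and $k$ disjoint column bases.

**Theorem 1** (informal, see Theorem 2 and Lemma 3). *Let $M\in\mathbb R^{d\times d}$ be any nonzero matrix, and let $k=k(M)$.*

1. *If entries are revealed uniformly at rate $p\le\frac1{4k}$, then with probability at least $1-2^{-d}$ they have infinitely many completions of rank at most $\operatorname{rank}M$.*
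2. *In the $p$-semi-random model with $p\ge\frac{c\log^{13}d}{k}$, an algorithm recovers $M$ to accuracy $\epsilon$ with high probability, in time $(m+d)\cdot\mathrm{poly}(\frac dk,L,\log\frac d\epsilon)$.*

Here $L$ measures numerical range (Definition 2), and it affects only the runtime. For a rank-$r$ integer matrix with $b$-bit entries we may take $L=r(b+\log_2d)$, and rounding the output recovers $M$ exactly.

The ratio $d/k$ replaces $\mu r$. A $\mu$-incoherent matrix has $k\ge\lfloor\frac d{\mu r}\rfloor$, so for the matrices treated in [15] our rate is $O(\mu r\log^{13}d)/d$. A matrix whose rows and columns are in general position has $k=\lfloor d/r\rfloor$. It therefore needs only $O(r\log^{13}d)$ random entries per row, however coherent it is.

Theorem 1 assumes exact observations. Its main subroutine, Proposition 1, also tolerates entrywise noise of size $\Delta$. For every rank-$r$ matrix, that subroutine achieves Frobenius error $O(d\Delta)$ outside $\widetilde O(r/p)$ rows and columns, even if the noise and the extra entries are chosen adaptively. As a result we keep the noisy guarantee of [15], with $\epsilon$ removed from the sampling rate.

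**Corollary 1.** *Let $M$ be symmetric, of rank $r$ and $\mu$-incoherent. Suppose it is observed with fixed symmetric noise bounded entrywise by $\Delta$. For some $Q=\mathrm{poly}(r,\mu,\log d)$ and every $\epsilon\in(0,1)$, a $\frac Qd$-semi-random sample suffices to compute, with high probability, a factored $\widehat M$ with $\|\widehat M-M\|_\infty\le Q(\Delta+\epsilon\|M\|_\infty)$. The runtime is $(m+d)\cdot\mathrm{poly}(Q,\log\frac1\epsilon)$.*

We have not optimized the logarithms or the runtime polynomials. As in [15], our full recovery results assume that the $p_{ij}$ are fixed in advance.

### 1.2 Our techniques

The algorithms of [14, 15] discard a few rows and columns whenever they reduce the error. They later restore them using a quantitative regularity assumption. Without such an assumption, the losses accumulate.

We instead give each row and column its own error tolerance. A row on which a step fails has its tolerance raised by a bounded factor, and later steps lower it again. A log-determinant potential shows that we reach any accuracy with only a few rows and columns lagging. We then use the part of $M$ already learned as side information, and halve the number of unrecovered rows and columns in each of $O(\log d)$ phases.

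### 1.3 Related work

**Matrix completion.** For incoherent matrices and uniform sampling, the optimal rate $\mu r\log d/d$ is attained by nuclear norm minimization [10, 20] and by a fast nonconvex method [11]. In that setting these results have better logarithmic factors than ours. The work [14] completes 99% of the rows and columns of any low-rank matrix from $d^{1+o(1)}r$ uniform samples. For full recovery it requires incoherence or a quantitative subspace regularity condition.

**Coherent matrices.** The method of [3] handles coherence by sampling according to leverage scores. The idea of learning row weights from uniform samples appears in [19], with guarantees under additional conditions. Algebraic work [9, 16] studies when generic matrices are uniquely completable. We know of no earlier nearly-linear time algorithm that attains the threshold of every matrix up to polylogarithmic factors, even under uniform sampling.

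**Borrowed ideas.** Measuring error outside a few rows and columns is from [14], and alternating between two kinds of progress is from [15]. Reweighting to flatten leverage scores appears in [5, 8], and the log-determinant surrogate for rank in [7]. We also use matroid sampling [13], covering numbers derived from mistake bounds [21], and the multiscale rounding of [12].

## 2 Technical overview

**Isometry outside a few lines.** Call rows and columns *lines*. The rescalings our algorithm visits depend on the sample, so we need an estimate that holds for all low-rank matrices at once. Lemma 7 shows that the sampled norm of any rank-$R$ matrix controls its Frobenius norm outside $\widetilde O(R/p)$ lines. This remains true after adding any matrix whose rows lie in a fixed incoherent subspace, with no charge for that subspace's dimension.

**Rescaling or descent.** We maintain a matrix that fits every observation to within the current tolerances. If its spectral mass concentrates on a few lines, raising their tolerances lowers the potential. Otherwise, we show that it has few large singular values and that the remainder can be replaced by a matrix of much smaller trace norm. We find the replacement with matrix multiplicative weights and greedy matchings.

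**Recovering the remaining lines.** Suppose all but $u$ lines are known. Deleting $u$ lines lowers the rank by only $O(u/k)$. We rescale the known part of the row space to make it incoherent, and treat it as side information. The unknown part has rank $O(1+u/k)$, so partial completion now loses only $\widetilde O(\frac{u+k}{pk})$ lines. This is why $pk\ge\mathrm{polylog}(d)$ suffices.

## 3 Preliminaries

There are $n=2d$ lines. We write $\ell=\log n$ and assume that $d$ is large. For a set $S$ of lines, $D_{\setminus S}$ is the matrix $D$ with those lines set to zero. The Frobenius, operator, trace and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_\infty$. The symbols $c,c_0,c_1,\dots$ denote large absolute constants.

Low-rank matrices are stored in factored form. We count real arithmetic operations and, as in [15], charge $d\cdot\mathrm{poly}(R)$ for the SVD of a factored rank-$R$ matrix.

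**Definition 1** (Semi-random sample). A *$p$-semi-random sample* reveals each entry independently, with an unknown probability in $[p,1]$.

**Definition 2** (Range). $M$ has *range $L\ge1$* if every nonzero singular value of every submatrix lies in $[2^{-L},2^L]$.

Every matrix has finite range. For a nonzero integer matrix, the product of the squared nonzero singular values is a positive integer. This gives the value of $L$ quoted in Section 1.1.

**Definition 3** (Accuracy outside lines). $Y$ is *$\epsilon$-accurate on $A\times B$ outside $t$ lines* if at most $t$ lines cover all $(i,j)\in A\times B$ with $|Y_{ij}-M_{ij}|>\epsilon$. These lines need not be known.

We use two classical theorems.

**Fact 1** ([6]). *A rank-$r$ matroid has $k$ disjoint bases if and only if $|S|\ge k(r-\operatorname{rank}(S^c))$ for every subset $S$.*

**Fact 2** ([17]). *If $\phi$ is concave and nondecreasing with $\phi(0)=0$, then $X\mapsto\sum_a\phi(\sigma_a(X))$ is subadditive, where $\sigma_a(X)$ are the singular values.*

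## 4 Outline of proof of Theorem 1

Our first component is partial completion with side information $V$. It is proved in Appendices B and C. The case $q=0$ is ordinary partial completion.

**Proposition 1.** *Fix $V\in\mathbb R^{d\times q}$ with orthonormal columns and squared row norms at most $p/(c_1\ell^{10})$. Let $\Omega^\star$ contain each entry independently with probability $p$. With probability $1-n^{-9}$, the following holds for every $\Omega\supseteq\Omega^\star$, every $G=E+CV^\top$ with $\operatorname{rank}E\le\rho$, and every $y\in\mathbb R^\Omega$ that is within $\Delta$ of $G$ entrywise outside $t_0$ lines.*

*Given $\Omega,y,V,p,t_0$, $\rho\ge1$ and $\Delta>0$, Algorithm 1 returns, with probability $1-n^{-10}$, a matrix $X$ of rank $q+O(\ell^4(\rho+pt_0))$ such that*
$$\|(X-G)_{\setminus S}\|_F=O(d\Delta)\quad\text{for some }S\text{ with }|S|=O\!\left(\frac{\rho\ell^{10}}p+t_0\ell^2\right).$$
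*Its runtime is $(|\Omega|+d)\cdot\mathrm{poly}(pd,\ell,\log(2+\|y\|_\infty/\Delta))$.*

Now let $M$ have rank $r\ge1$, range $L$ and $k(M)\ge k$, so that $r\le d/k$. Set
$$p_1=\frac{c_2\ell^{11}}k,\qquad\theta=\frac{10^{-5}}\ell,\qquad\Gamma=2^{\mathrm{poly}(d/k,L,\ell)}$$
for a sufficiently large polynomial, and assume $p_1\le1$. A *fresh sample* is one that is $p_1$-semi-random conditionally on the past.

In the next two statements, $0<\epsilon\le1/\Gamma$ and all ranks are $\mathrm{poly}(d/k,\ell)$. The runtimes are $(m+d)\cdot\mathrm{poly}(d/k,L,\ell,\log\frac1\epsilon)$. Both are proved in Appendix D.

**Proposition 2.** *Let $A$ be a known set of rows. Let $Y$ be $\epsilon$-accurate on $A\times[d]$ outside $t$ lines, where $t,|A^c|\le u\le n$. From two fresh samples, with probability $1-\frac1{90\ell}$, we can compute a set $B$ with $|B^c|\le2t$ and a matrix that is $\Gamma\epsilon$-accurate on $[d]\times B$ outside $\theta(u+k)$ lines.*

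Applying Proposition 2 to $M$ and then to $M^\top$ halves the number of inaccurate lines. The last component removes the few that remain.

**Proposition 3.** *Let $Y$ be $\epsilon$-accurate on $[d]\times[d]$ outside $16\theta k$ lines. From $O(\ell)$ fresh samples, with probability $0.9$, we can compute $\widehat M$ of rank at most $r$ with $\|\widehat M-M\|_F\le\Gamma\epsilon$.*

Appendix E combines these results.

## A Additional preliminaries

**Lemma 1** (Sample splitting). *A $p$-semi-random sample yields a sequence of $K$ samples, each of which is $\frac pK$-semi-random conditionally on its predecessors.*

*Proof.* Give each revealed entry a uniform label in $[K]$. The $a$th sample consists of the entries with label at most $a$. Entries remain independent after conditioning on the earlier samples. An entry already seen is included. Any other entry is included with probability $\frac{p_{ij}/K}{1-(a-1)p_{ij}/K}\ge\frac pK$. ∎

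**Lemma 2** (Random rows span). *Suppose at most $t$ rows are forbidden, and every other row joins $I$ independently with probability at least $30\ell/k$. Then $\operatorname{rank}M_{I,:}\ge r-2t/k$ with probability $1-n^{-14}$. The same holds for columns.*

*Proof.* At least $k/2$ of the disjoint bases contain at most $j_0=\lfloor2t/k\rfloor$ forbidden rows. Expose these bases in turn. Let $j\ge0$ be the excess over $j_0$ of the codimension of the current span. The next basis has $j$ allowed rows that are independent modulo this span. So each exposure multiplies $\mathbb Ej$ by at most $1-30\ell/k$, and finally $\mathbb Ej\le re^{-15\ell}$. ∎

**Lemma 3** (The threshold). *Part 1 of Theorem 1 holds. Moreover, $k(M)\ge\lfloor\frac d{\mu r}\rfloor$ if $M$ is $\mu$-incoherent.*

*Proof.* Let $k=k(M)$, and say there are no $k+1$ disjoint column bases. By Fact 1, deleting some set $S$ of columns lowers the rank by $j\ge1$, where $|S|<(k+1)j$.

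If $p\le\frac1{4k}$, Markov's inequality shows that with probability at least $\frac12$, row $i$ has fewer than $j$ revealed entries in $S$. The columns revealed in that row then have rank less than $r$. Hence some nonzero $v$ in the row space vanishes on them. Adding any multiple of $v$ to row $i$ preserves the observations and does not raise the rank. The $d$ rows are independent, which proves the first claim.

For the second claim, suppose deleting $S$ lowers the rank by $j$. Then a $j$-dimensional subspace of the row space is supported on $S$, so $j\le|S|\mu r/d$. Apply Fact 1, and argue symmetrically for rows. ∎

## B Sampling estimates

Put $s_0=c_0\ell^4/p$. In this section $V$ is fixed, with orthonormal columns and rows $V_j$ satisfying $\|V_j\|^2\le1/\kappa$, where $\kappa\ge10s_0$. Let $\xi_{ij}$ indicate that $(i,j)\in\Omega^\star$, and define
$$\|D\|_{\rm emp}^2=\frac1p\sum_{i,j}\xi_{ij}D_{ij}^2.$$

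Vectors $(z_i)$ indexed by lines *represent* $F$ if $F_{ij}=\langle z_i,z_j\rangle$ for every row $i$ and column $j$. The SVD gives a representation with $\sum_i\|z_i\|^2=2\|F\|_{\rm tr}$. Let $\mathcal F(\chi)$ be the set of matrices that have a representation with all $\|z_i\|\le1$ and $\sum_i\|z_i\|^2\le\chi$.

### B.1 Matrices with bounded representations

**Lemma 4.** *For $1\le\chi\le n$ and $0<\tau\le1$, the set $\mathcal F(\chi)$ has an entrywise $\tau$-cover of size $\exp(O(\chi\ell^2/\tau^2))$.*

*Proof.* Let $P$ be the Gram matrix of the representation. For symmetric $\Theta$, put $f(\Theta)=\operatorname{tr}e^\Theta-\langle P,\Theta\rangle$. Then $f\ge\min_x(e^x-\chi\max(x,0))\ge-\chi\log\chi$, and $f(-\ell I)\le1+\chi\ell$. With $Q=e^\Theta$ and symmetric $\|Z\|_{\rm op}\le1$, the Golden–Thompson inequality gives
$$f(\Theta+Z)-f(\Theta)\le\langle Q-P,Z\rangle+\langle Q,Z^2\rangle.$$

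Start at $\Theta=-\ell I$ and apply the following updates while possible.

- If some $Q_{ii}>2$, add $Z=-\frac14e_ie_i^\top$. This lowers $f$ by at least $\frac18$.
- Otherwise, if $|P_{ij}-Q_{ij}|>\tau$ for a row $i$ and column $j$, add $Z=\pm\frac\tau4(e_ie_j^\top+e_je_i^\top)$ with the sign of $P_{ij}-Q_{ij}$. This lowers $f$ by at least $\frac{\tau^2}4$.

The process stops after $O(\chi\ell/\tau^2)$ updates, each chosen from at most $n^2$ options. The possible final off-diagonal blocks of $Q$ form the cover. ∎

**Lemma 5.** *With probability $1-n^{-10}$, for all $\chi\ge1$, all $F\in\mathcal F(\chi)$ and all $C$, the matrix $H=F+CV^\top$ satisfies*
$$\left|\|H\|_{\rm emp}^2-\|H\|_F^2\right|\le\tfrac1{100}\left(\|H\|_F^2+\|C\|_F^2+s_0\chi\right).$$

*Proof.* Fix a small constant $\beta$, and take $c_0$ large in terms of $\beta$. Let $\mathcal E$ be the event that $\|\frac1p\sum_j\xi_{ij}V_jV_j^\top-I\|_{\rm op}\le\beta$ for every row $i$. By the matrix Chernoff bound [18], $\mathcal E$ fails with probability at most $2d^2e^{-\beta^2p\kappa/3}\le n^{-20}$. On $\mathcal E$,
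$$\left|\|CV^\top\|_{\rm emp}^2-\|C\|_F^2\right|\le\beta\|C\|_F^2\quad\text{for all }C.\tag{1}$$

*A fixed matrix.* Let $\|G\|_\infty\le\tau$ and $x\ge1$. Let $\Xi(G)$ be the matrix whose $i$th row is $\sum_j(\xi_{ij}/p-1)G_{ij}V_j^\top$, and put $v=\|G\|_F^2/(p\kappa)$. We claim that on $\mathcal E$, except with probability $4e^{-x}$,
$$\left|\|G\|_{\rm emp}^2-\|G\|_F^2\right|\le\beta\|G\|_F^2+O_\beta\!\left(\tfrac{\tau^2x}p\right),\qquad\|\Xi(G)\|_F^2=O\!\left(v+\tfrac{\tau^2x}p\right).\tag{2}$$

The first bound is Bernstein's inequality. For the second, take an independent copy $\xi'$, with associated matrix $\Xi'$. Since $\mathbb E\|\Xi'\|_F^2\le v$, with probability at least $\frac12$ the copy satisfies both $\mathcal E$ and $\|\Xi'\|_F^2\le4v$. At the cost of a factor $2$ in probability, it therefore suffices to bound $\|\Xi-\Xi'\|_F$ when both copies satisfy $\mathcal E$.

Condition on $|\xi-\xi'|$. Then $\Xi-\Xi'=\sum\varepsilon_{ij}a_{ij}$ with independent uniform signs, where $a_{ij}=\frac1p|\xi_{ij}-\xi'_{ij}|G_{ij}\,e_i\otimes V_j$. If both copies satisfy $\mathcal E$, then $\|\sum a_{ij}a_{ij}^\top\|_{\rm op}\le4\tau^2/p$. This last condition does not involve the signs. Under it, for $\lambda=p/(16\tau^2)$ and a standard Gaussian vector $g$,
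$$\mathbb E_\varepsilon e^{\lambda\|\sum\varepsilon_{ij}a_{ij}\|^2}=\mathbb E_g\mathbb E_\varepsilon e^{\sqrt{2\lambda}\sum\varepsilon_{ij}\langle g,a_{ij}\rangle}\le\mathbb E_ge^{\lambda\sum\langle g,a_{ij}\rangle^2}\le e^{2\lambda\sum\|a_{ij}\|^2}.$$
The terms $2\lambda\|a_{ij}\|^2$ are independent and at most $1$, and $\mathbb E\sum\|a_{ij}\|^2\le2v$. So the right side has expectation at most $e^{8\lambda v}$. Markov's inequality proves (2).

*All matrices.* It suffices to treat integers $\chi\le n$. Let $\tau_h=2^{-h}$ for $0\le h\le\lceil\log_2n\rceil$. Given $F$, choose $Q_h$ within $\beta\tau_h$ of $F$ from the cover in Lemma 4. Let $G_h$ equal $Q_h$ on the entries where $h$ is the first level with $|(Q_h)_{ij}|\ge\tau_h$, and zero elsewhere.

The $G_h$ have disjoint supports, and $\|G_h\|_\infty\le3\tau_h$. Their sum $\widehat F$ satisfies $|F-\widehat F|\le\beta|\widehat F|+2/n$ and $|\widehat F|\le2|F|$ entrywise. Since $G_h$ is determined by $Q_0,\dots,Q_h$, it takes at most $\exp(O_\beta(\chi\ell^2/\tau_h^2))$ values.

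A union bound over $\chi$, $h$ and these values gives (2) for every $G_h$, with $\tau_h^2x=O_\beta(\chi\ell^2)$. Summing over the $O(\ell)$ levels gives
$$\left|\|\widehat F\|_{\rm emp}^2-\|\widehat F\|_F^2\right|\le\beta\left(\|\widehat F\|_F^2+s_0\chi\right),$$
$$\|\Xi(\widehat F)\|_F^2\le O\!\left(\tfrac\ell{p\kappa}\right)\|\widehat F\|_F^2+O_\beta\!\left(\tfrac{\chi\ell^4}p\right)\le\beta^2\left(\|\widehat F\|_F^2+s_0\chi\right).$$

Put $Z^2=\|F\|_F^2+\|C\|_F^2+s_0\chi$. In the difference of the two squared norms of $\widehat F+CV^\top$, the cross term is $2\langle\Xi(\widehat F),C\rangle$. Together with (1), this shows that the difference is $O(\beta)Z^2$. Both norms of $F-\widehat F$ are $O(\beta)Z$, so the same bound holds for $H$. Finally, use $\|F\|_F\le\|H\|_F+\|C\|_F$ and take $\beta$ small. ∎

### B.2 Arbitrary low-rank matrices

For $w\in[0,1]^d$, write $V_w=\operatorname{diag}(w)V$ and $\operatorname{loss}(w)=\sum_j(1-w_j^2)$. Let
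$$\mathcal L(R,w)=\{E+CV_w^\top:\operatorname{rank}E\le R\}.$$
We have $V_w^\top V_w\preceq I$ and $\operatorname{tr}(I-V_w^\top V_w)\le\operatorname{loss}(w)/\kappa$. Therefore
$$\text{at most }2\operatorname{loss}(w)/\kappa\text{ singular values of }V_w\text{ are below }1/\sqrt2.\tag{3}$$

**Lemma 6.** *Every $D\in\mathcal L(R,w)$ can be written as $F+CV_w^\top$ with $\operatorname{rank}F\le R+2\operatorname{loss}(w)/\kappa$, $\|F\|_F\le\|D\|_F$ and $\|C\|_F^2\le2\|D\|_F^2$.*

*Proof.* Let $\Pi$ project onto the left singular vectors of $V_w$ with singular value at least $1/\sqrt2$. Take $F=D(I-\Pi)$ and the least-norm $C$ with $CV_w^\top=D\Pi$. Apply (3). ∎

The next lemma places no bound on the entries or the coherence of $D$.

**Lemma 7.** *On the event of Lemma 5, let $D\in\mathcal L(R,w)$ and $b=1+s_0(R+\operatorname{loss}(w)/\kappa)$. Then $\|D_{\setminus S}\|_F\le4\|D\|_{\rm emp}$ for some set $S$ of at most $32b$ lines.*

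*Proof.* We show that $\|D\|_{\rm emp}^2\le s_0b$ implies $\|D_{\setminus S}\|_F^2\le16s_0b$ for some such $S$. The lemma follows by scaling. If $\|D\|_{\rm emp}=0$, apply this to all multiples of $D$ and use that there are finitely many sets $S$.

Consider all expressions $D=F+CV_w^\top$ with $F$ represented by vectors $z_i\in\mathbb R^n$. Give row $i$ the cost $x_i=\|z_i\|^2+\|C_i\|^2/s_0$, and column $j$ the cost $x_j=\|z_j\|^2$. Choose an expression minimizing $\sum_i\log(1+x_i)$, which exists by compactness of sublevel sets. Put
$$a_i=(1+x_i)^{-1/2},\qquad\chi=\sum_ia_i^2x_i=\sum_i(1-a_i^2).$$
Define $D'_{ij}=a_ia_jD_{ij}$, $C'_i=a_iC_i$ and $w'_j=a_jw_j$. Then $D'\in\mathcal L(R,w')$, $\operatorname{loss}(w')\le\operatorname{loss}(w)+\chi$ and $\|C'\|_F^2\le s_0\chi$.

The matrix $D'-C'V^\top$ is represented by the vectors $(a_iz_i,C'_i/\sqrt{s_0})$ for rows and $(a_jz_j,-\sqrt{s_0}(1-w'_j)V_j)$ for columns. Their squared norms are at most $2$ and sum to at most $2\chi+b$. So $\frac12(D'-C'V^\top)\in\mathcal F(\chi+b)$. Since $\|D'\|_{\rm emp}^2\le s_0b$, Lemma 5 gives
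$$\|D'\|_F^2\le2s_0b+s_0\chi/10.\tag{4}$$

Apply Lemma 6 to $D'$, and let $R'=R+2\operatorname{loss}(w')/\kappa$. We obtain an expression for $D'$ of total cost at most
$$2\sqrt{R'}\|D'\|_F+\frac{2\|D'\|_F^2}{s_0}\le s_0R'+\frac{3\|D'\|_F^2}{s_0}\le8b+\frac\chi2.$$
Undoing the scaling gives an expression for $D$ whose costs $\hat x_i$ satisfy $\sum_ia_i^2\hat x_i\le8b+\chi/2$. By minimality and concavity,
$$0\le\sum_i\log\frac{1+\hat x_i}{1+x_i}\le\sum_ia_i^2(\hat x_i-x_i)\le8b-\frac\chi2.$$
Thus $\chi\le16b$. The set $S=\{i:a_i^2<\frac12\}$ has size at most $2\chi\le32b$. By (4), $\|D_{\setminus S}\|_F^2\le4\|D'\|_F^2\le16s_0b$. ∎

## C Semi-random partial matrix completion

### C.1 Refitting via matchings

**Lemma 8.** *Let $g\in\mathbb R^\Omega$, $\nu\ge1$ and $0<\eta\le1$. Suppose there are $F^\star,C^\star$ with $2\|F^\star\|_{\rm tr}\le\nu$ and $\|C^\star\|_F^2\le\kappa\nu$ such that $F^\star+C^\star V_w^\top$ is within $\eta$ of $g$ on $\Omega$, and within $\eta/100$ outside $\nu$ lines.*

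*Then with probability $1-\zeta$, in time $(|\Omega|+d)\cdot\mathrm{poly}(q,\frac1\eta,\log\frac n\zeta)$, we can find $F$, $C$ and a set $S'$ of at most $42\nu$ lines such that $F+CV_w^\top$ is within $\eta/8$ of $g$ on $\Omega$ outside $S'$. Moreover $\|F\|_{\rm tr}\le\nu$, $\|C\|_F^2\le\kappa\nu$ and $\operatorname{rank}F\le\mathrm{poly}(\frac1\eta,\log\frac n\zeta)$.*

*Proof.* We run two online learners for at most $T=O(\ell/\eta^2)$ rounds. The first is matrix multiplicative weights, which maintains the $n\times n$ matrix $P=\nu e^\Theta/\operatorname{tr}e^\Theta$, starting from $\Theta=0$. The second is projected gradient ascent, which maintains $C$ with $\|C\|_F^2\le\kappa\nu$.

In each round, compute low-dimensional vectors $z_i$ with
$$\sum_i\|z_i\|^2=\nu,\qquad|\langle z_i,z_j\rangle-P_{ij}|\le\tfrac\eta{10}(P_{ii}+P_{jj}).$$
Let $F$ be the matrix they represent. Greedily find a maximal matching among the entries of $\Omega$ where $|g-F-CV_w^\top|>\eta/8$. If it has fewer than $j_0=\lceil20\nu\rceil$ edges, return $F$, $C$ and the matching's endpoints.

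Otherwise keep $j_0$ edges, and let $Y$ be the matrix holding the signs of their errors. Give the first learner the gain $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, which has operator norm $1$. Give the second learner the gain $YV_w$, which has squared Frobenius norm at most $j_0/\kappa$.

At most $\nu$ matching edges touch the exceptional lines. Writing $P^{\rm off}$ for the off-diagonal block of $P$, we get
$$\langle Y,F^\star-P^{\rm off}\rangle+\langle YV_w,C^\star-C\rangle\ge\frac{j_0\eta}8-\frac{j_0\eta}{100}-\nu\eta-\frac{\nu\eta}{10}\ge\nu\eta.$$
Now $F^\star$ is the off-diagonal block of a positive semidefinite matrix of trace $\nu$. Summed over $T$ rounds, the two terms on the left are therefore bounded by the learners' regrets, which are $O(\nu\sqrt{T\ell})$ by [1] and $O(\nu\sqrt T)$ by [22]. So the procedure returns within $T$ rounds.

The vectors are computed as in [1]. With step size $\sqrt{\ell/T}$, the matrix $\Theta$ has $O(|\Omega|)$ nonzero entries and operator norm $O(\ell/\eta)$. Multiply $e^{\Theta/2}$ by a fresh Gaussian matrix with $O(\eta^{-2}\log\frac{nT}\zeta)$ columns, using a Taylor polynomial of degree $O(\ell/\eta)$, and normalize. The Johnson–Lindenstrauss lemma gives the stated accuracy. ∎

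### C.2 The algorithm

Set
$$\gamma=\frac1{c_4\ell^2},\quad s_1=\frac{10^5s_0}\gamma,\quad s=\frac{s_1}\gamma,\quad\kappa=\frac s\gamma,\quad N_0=\rho\kappa+\frac{64t_0}\gamma,\quad\eta=\frac{\sqrt{s_1N_0}}d,\quad\delta_{\min}=\frac{100\Delta}\eta.$$
Since $\kappa=O(\ell^{10}/p)$, the hypothesis of Proposition 1 gives $\|V_j\|^2\le1/\kappa$. The proposition is trivial if $N_0\ge d$, so assume $N_0<d$. Then $\frac1{pd}\le\eta\le1$. We condition on the event of Lemma 5 and on $|\Omega^\star|\le2pd^2$.

The state consists of matrices $W,K$, a scale $\delta\ge\delta_{\min}$, and an integer $h_i\ge0$ for each line. Write
$$\operatorname{sc}(D)_{ij}=\frac{D_{ij}}{\delta\,2^{h_i+h_j}},\qquad w_j=2^{-h_j}\text{ for columns }j.$$
The map $\operatorname{sc}$ is a bijection from matrices of the form $CV^\top$ to those of the form $C'V_w^\top$. We maintain the invariant
$$|\operatorname{sc}(y-W-KV^\top)|\le\eta\quad\text{on all of }\Omega.\tag{5}$$

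Let $\operatorname{sc}(W)=\sum_a\sigma_au_av_a^\top$ be the SVD. Let $X_\tau$ be its part with $\sigma_a>\tau$, and let $T_\tau$ be the rest. Row $i$ has *mass* $\sum_a\min(\sigma_a,s)u_a(i)^2$, and column masses are defined likewise with $v_a$. Put
$$\chi=\sum_a\min(\sigma_a,s),\qquad t=|\{i:h_i>0\}|,\qquad N=\chi+t+N_0,\qquad\nu=c_3\sqrt\gamma N.$$

**Algorithm 1.** Start with $W=0$, $K=0$, $h=0$ and $\delta=\max(\|y\|_\infty/\eta,\delta_{\min})$. Repeat the following.

1. Move the component of each row of $\operatorname{sc}(W)$ that lies in $\operatorname{span}(V_w)$ into $\operatorname{sc}(KV^\top)$. Compute the quantities above.
2. If $\delta=\delta_{\min}$ and $\chi+t\le N_0$, return $\operatorname{sc}^{-1}(X_{s_1})+KV^\top$.
3. *Rescaling step.* If some set of at most $\gamma N/16$ rows, or at most $\gamma N/16$ columns, has total mass at least $\gamma N$, add $1$ to $h_i$ on that set.
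4. *Descent step.* Otherwise, do the following in order.
   - Apply Lemma 8 to $g=\operatorname{sc}(y-KV^\top)-X_s$, obtaining $F,C,S'$.
   - Replace $\operatorname{sc}(W)$ by $X_s+F$, and add $CV_w^\top$ to $\operatorname{sc}(KV^\top)$.
   - Add $\lceil5\log_2n\rceil$ to $h_i$ on $S'$. Subtract $1$ from every other positive $h_i$.
   - Set $\delta\leftarrow\max(\delta/2,\delta_{\min})$.

### C.3 Existence of good solutions

Consider a state satisfying (5), just after Step 1. Let $H=\operatorname{sc}(G-W-KV^\top)$ be the true error, so that
$$\operatorname{sc}(W)+H\in\mathcal L(\rho,w).\tag{6}$$
Let $S_0$ be the set of at most $t_0$ corrupted lines. On $\Omega$ outside $S_0$ we have $|\operatorname{sc}(y-G)|\le\eta/100$. The implied constants in this subsection do not depend on $c_3$ or $c_4$.

**Lemma 9.** *There is a set $S\supseteq S_0$ of at most $\gamma N/16$ lines such that $(H+T_{s_1})_{\setminus S}$ and $H_{\setminus S}$ have squared Frobenius norm $O(s_1N)$.*

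*Proof.* We have $\|T_{s_1}\|_{\rm tr}\le N$ and $\|T_{s_1}\|_F^2\le s_1N$. Let $S_1$ be the set of lines with $\|z_i\|^2>128/\gamma$ in the SVD representation of $T_{s_1}$. Both $S_0$ and $S_1$ have size at most $\gamma N/64$.

Since $\frac\gamma{128}(T_{s_1})_{\setminus S_1}\in\mathcal F(\gamma N/64)$, Lemma 5 gives $\|(T_{s_1})_{\setminus S_1}\|_{\rm emp}^2\le3s_1N$. By (5), $\|H_{\setminus S_0}\|_{\rm emp}^2\le8d^2\eta^2\le8s_1N$.

Hence $D=(H+T_{s_1})_{\setminus(S_0\cup S_1)}$ satisfies $\|D\|_{\rm emp}^2=O(s_1N)$. By (6), it lies in $\mathcal L(2N/s_1,w')$, where $w'$ is $w$ zeroed on $S_0\cup S_1$. Also $\operatorname{loss}(w')\le2N$. Apply Lemma 7, which removes at most $32(1+4s_0N/s_1)\le\gamma N/64$ more lines. The bound for $H_{\setminus S}$ follows by the triangle inequality. ∎

In a descent step, the rows of $S$ have total mass less than $\gamma N$, and so do its columns.

**Lemma 10.** *In a descent step, $R:=\operatorname{rank}X_s=O(\gamma N/s)$.*

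*Proof.* Call a number *small* if it is $O(\gamma N/s)$. Both $\rho$ and $N/\kappa$ are small. Write $X_{s/20}=U\Sigma Q^\top$, and let $\widehat V$ hold the left singular vectors of $V_w$. By Step 1, $[Q\ \widehat V]$ has orthonormal columns. A prime on these matrices denotes zeroing the coordinates in $S$.

The mass bound gives $\|U-U'\|_F^2,\|Q-Q'\|_F^2\le20\gamma N/s$. The columns of $\widehat V$ with singular value at least $1/\sqrt2$ contribute at most $2/\kappa$ to each squared row norm. By (3), there are at most $2t/\kappa$ other columns. So $\|\widehat V-\widehat V'\|_F^2\le2(|S|+t)/\kappa$ is small.

It follows that $U'$ and $[Q'\ \widehat V']$ each have a small number of singular values below $\frac12$. Their truncated pseudoinverses give matrices $P_1,P_2$ of operator norm at most $2$ such that
$$P_1U'-I,\qquad P_2Q'-I,\qquad P_2\widehat V'$$
all have small rank.

By Lemma 9, $H_{\setminus S}$ has a small number of singular values above $s/20$. Therefore (6) gives
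$$U'\Sigma Q'^\top=E_1+C_1\widehat V'^\top+E_2,$$
where $E_1$ has small rank and $\|E_2\|_{\rm op}\le s/10$. Multiply by $P_1$ on the left and $P_2^\top$ on the right. This writes $\Sigma$ as a matrix of small rank plus a matrix of operator norm at most $0.4s$. ∎

**Lemma 11.** *For $c_3$ large enough, the hypothesis of Lemma 8 holds in every descent step.*

*Proof.* Write $T=T_s$, and let $w'$ be $w$ zeroed on $S$. The matrix $(T+H)_{\setminus S}$ lies in $\mathcal L(\rho+R,w')$ and has squared Frobenius norm $O(sN)$. By Lemmas 6 and 10, it equals $F_1+C^\star V_{w'}^\top$, where $\operatorname{rank}F_1=O(\gamma N/s)$ and
$$\|F_1\|_{\rm tr}=O(\sqrt\gamma N),\qquad\|C^\star\|_F^2=O(sN)\le\kappa\nu.$$
Define
$$F^\star=F_1-C^\star(V_w-V_{w'})^\top+(T-T_{\setminus S}).$$
The second term has trace norm at most $\|C^\star\|_F\sqrt{|S|/\kappa}=O(\gamma N)$. In the SVD representation of $T$, each factor has squared Frobenius norm at most $N$, of which at most $\gamma N$ lies on $S$. So the third term has trace norm at most $2\sqrt\gamma N$. Hence $2\|F^\star\|_{\rm tr}\le\nu$.

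Finally, $F^\star+C^\star V_w^\top=T+H_{\setminus S}$, while $g=T+\operatorname{sc}(y-W-KV^\top)$. Outside $S$ these differ by $|\operatorname{sc}(y-G)|\le\eta/100$. On $S$ they differ by at most $\eta$, by (5). Also $|S|\le\nu$. ∎

### C.4 Proof of Proposition 1

Let $\phi(x)=s\log(1+x/s)$ and $\Phi(X)=\sum_a\phi(\sigma_a(X))$. Our potential is
$$\Psi=\Phi(\operatorname{sc}(W))+\sum_ih_i.$$
It starts at zero and is never negative. We bound its change while checking inductively that (5) and $\chi\le n$ hold, so that $N\le3n$. Step 1 preserves (5) and increases no singular value.

*Rescaling steps.* These also preserve (5) and increase no singular value. Suppose the rows in $S$ are rescaled, and let $Z=\operatorname{sc}(W)$. Then $Z^\top Z$ decreases by $\frac34Z_{S,:}^\top Z_{S,:}$.

The function $f(x)=\phi(\sqrt x)$ is concave, and $\sigma^2f'(\sigma^2)=\frac{s\sigma}{2(s+\sigma)}\ge\frac14\min(\sigma,s)$. By concavity of $\operatorname{tr}f$ on the row space of $Z$, the value of $\Phi$ drops by at least
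$$\frac34\sum_a\sigma_a^2f'(\sigma_a^2)\sum_{i\in S}u_a(i)^2\ge\frac3{16}\gamma N.$$
So $\Psi$ drops by at least $\gamma N/8$. The case of columns is symmetric.

*Descent steps.* Before the scales change, the residual on $\Omega$ is at most $\eta/8$ outside $S'$. Everywhere on $\Omega$ it is at most $s+\eta+\nu+\sqrt\nu\le n^3\eta$. Changing the scales multiplies entries by at most $8$, and entries on $S'$ by at most $4n^{-5}$. So (5) is restored.

The new singular values are at most those of $8(X_s+F)$. By Fact 2, the new $\chi$ is at most $Rs+8\nu$, which is at most $n$ for large $c_4$. The new $\Phi$ is at most $\Phi(X_s)+3Rs+8\nu$. The old $\Phi$ was at least $\Phi(X_s)+\frac12(\chi-Rs)$. Also, $\sum_ih_i$ changes by at most $-t+O(\ell\nu)$. For large $c_4$, the change in $\Psi$ is thus at most
$$-\frac{\chi+t}2+O(c_3\ell\sqrt\gamma N)\le-\frac{\chi+t}2+\frac N8.$$
This is at most $-N/8$ if $\chi+t>N_0$, and at most $N_0/4$ otherwise.

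*Termination.* By Step 2, a descent step with $\chi+t\le N_0$ occurs only when $\delta>\delta_{\min}$. There are $O(\Lambda)$ such steps, where $\Lambda=\log(2+\|y\|_\infty/\Delta)$. Every other iteration lowers $\Psi$ by at least $\gamma N_0/8$. So the algorithm returns after $O(\Lambda/\gamma)$ iterations.

We choose $\zeta$ in Lemma 8 to allow a union bound over these iterations. Each of $q$, $R$ and $1/\eta$ is at most $pd$, which gives the runtime.

*Output.* At termination $N\le2N_0$, and the scaled error of the output is $H+T_{s_1}$. Remove the lines of Lemma 9 and the at most $N_0$ lines with $h_i>0$. The remaining unscaled error has Frobenius norm $O(\delta_{\min}\sqrt{s_1N_0})=O(d\Delta)$. We removed $O(N_0)$ lines, and the output has rank at most $q+N_0/s_1$. ∎

## D Postprocessing

### D.1 Filtering errors

**Lemma 12.** *Let $A,B$ be known, and let $Y$ be $\epsilon$-accurate on $A\times B$ outside $t$ lines. With one fresh sample we can delete at most $2t$ lines so that, with probability $1-n^{-10}$, at most $15t\ell/p_1$ remaining entries have error above $\epsilon$.*

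*Proof.* Take a maximal matching of the revealed entries of $A\times B$ with error above $\epsilon$, and delete its endpoints. The matching has at most $t$ edges, and no revealed error survives. The claim is trivial for $t<1$. Otherwise, a union bound over the possible deleted sets bounds the failure probability by $(n+1)^{2t}e^{-15t\ell}\le n^{-10}$. ∎

### D.2 Proof of Proposition 2

**Sampling rows.** Apply Lemma 12, and let $B$ be the set of retained columns. At most $3u$ rows are now excluded. Put each retained row in $I$ with probability $30\ell/k$. Let
$$t_0=100\ell\cdot\frac{30\ell}k\cdot\frac{15u\ell}{p_1}\le u.$$
By Markov's inequality, a Chernoff bound and Lemma 2, the following hold except with probability $\frac1{100\ell}+O(n^{-10})$.

- At most $t_0$ entries of $I\times B$ have error above $\epsilon$.
- $|I|=O(d\ell/k)$.
- $\operatorname{rank}M_{I,:}\ge r-6u/k$.

Let $J\subseteq B$ be the unknown set of columns with no such error in $I$. Then $|B\setminus J|\le t_0$ and $|J^c|\le3u$. For $j\in B$, let $y_j\in\mathbb R^I$ be $Y_{I,j}$ clipped to $[-2^L,2^L]$. For $j\notin B$, let $y_j=0$.

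**Flattening.** Put $E_0=(r+|I|)(L+\ell)$, $\Lambda=c_5E_0$ and $\lambda=e^{-\Lambda}$. Since $\epsilon\le1/\Gamma$, we may assume $d\epsilon\le\sqrt\lambda/5$. Starting from weights $w_j=1$, define
$$P=\lambda I+\sum_jw_j^2y_jy_j^\top,\qquad\tau_j=w_j^2y_j^\top P^{-1}y_j\le1.$$
Call $j$ *heavy* if $\tau_j>8/k$. While the heavy $\tau_j$ sum to more than $\frac12$, halve $w_j^2$ for all heavy $j$. By concavity, each round lowers $\log\det P$ by at least $\frac14$. So there are $O(|I|\Lambda)$ rounds.

Afterwards, multiply $w_j^2$ by $8/k$ for the remaining heavy $j$. The new $P$ dominates half of the old one, so now every $\tau_j\le16/k$. All weights are at least $2^{-\mathrm{poly}(d/k,L,\ell)}$.

Let $Z$ have rows $w_jy_j^\top$. Let $V\in\mathbb R^{d\times q}$ hold its left singular vectors with singular value at least $\sqrt\lambda$. Then $\|V_j\|^2\le2\tau_j\le32/k$, so Proposition 1 applies to $V$ at rate $p_1$.

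**Few directions are lost.** We claim that
$$q\ge r-24u/k-1.\tag{7}$$
Let $f=\log\det(I+\lambda^{-1}\sum_{j\in J}w_j^2y_jy_j^\top)$. Let $f_0$ and $f_1$ be its values before and after the halving loop. Replacing each $y_j$ by $M_{I,j}$ changes $f$ by at most $|I|$, because $d\epsilon\le\sqrt\lambda$ and $\log(1+x^2)$ is $1$-Lipschitz. In particular, $f_0\le r\Lambda+O(E_0)$.

Restricting the sum in $P$ to $J$ only increases $\tau_j$ for $j\in J$. So each round lowers $f$ by at least $4/k$ for each halved column of $J$. The columns of $J$ are therefore halved at most $\frac k4(f_0-f_1)$ times in total.

At least $k/2$ of the disjoint column bases have at most $6u/k$ members outside $J$. In one of these, the members in $J$ were halved at most $\frac12(f_0-f_1)$ times in total. By Sylvester's rank inequality, these members include at least $r-12u/k$ independent columns of $M_{I,:}$. Those columns form a submatrix with all singular values at least $2^{-L}$. Its weighted Gram determinant gives
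$$f_1\ge(r-12u/k)\Lambda-\tfrac12(f_0-f_1)-O(E_0).$$
Hence $f_1\ge(r-24u/k)\Lambda-O(E_0)$.

For the final weights, $f_1-|I|\le\log\det(P/\lambda)\le q\Lambda+O(E_0)$. For large $c_5$, this proves (7).

**Completing with side information.** Write $V=ZR_0$ with $\|R_0\|_{\rm op}\le\lambda^{-1/2}$. Let $G_0$ have $j$th column $w_jM_{:,j}$ for $j\in J$, and zero otherwise. Put $V^\star=(G_0)_{I,:}^\top R_0$. Its columns lie in the row space of $G_0$.

Let $V'$ be $V$ with its rows outside $J$ zeroed. Then $\|V^\star-V'\|_{\rm op}\le d\epsilon/\sqrt\lambda\le\frac15$. Since $V$ vanishes outside $B$, we also have $\|V-V'\|_F^2\le32t_0/k$. So $V^\star$ has at least $q-64t_0/k$ singular values of size at least $\frac12$.

Let $\Pi$ project onto the corresponding left singular vectors. By (7),
$$\operatorname{rank}G_0(I-\Pi)\le\rho:=\lceil1+88u/k\rceil.$$
Moreover $G_0\Pi=CV^{\star\top}$ for some $C$ with $\|C\|_{\rm op}\le2^{L+1}$.

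Set $G=G_0(I-\Pi)+CV^\top$. On the columns in $J$, it is within $\Delta=2^{L+1}d\epsilon/\sqrt\lambda$ of $M\operatorname{diag}(w)$. It vanishes outside $B$.

The second fresh sample contains, under a coupling, a uniform sample of rate $p_1$ that is independent of $V$. Apply Proposition 1 with data $w_jM_{ij}$ for $j\in B$ and $0$ otherwise, treating $B\setminus J$ as corrupted. If $X$ is its output, return $X\operatorname{diag}(w)^{-1}$. This matrix is $\Gamma\epsilon$-accurate on $[d]\times B$ outside
$$O\!\left(\frac{\rho\ell^{10}}{p_1}+t_0\ell^2\right)=O\!\left(\frac{(u+k)\ell^{10}}{p_1k}\right)\le\theta(u+k)$$
lines, for large $c_2$. ∎

### D.3 Proof of Proposition 3

Let $u=16\theta k$, and take $\Gamma_0=2^{O(L+\ell)}$ sufficiently large.

**An approximate factorization.** Sample rows $I$ and columns $J$ at rate $30\ell/k$. With probability at least $0.99$, they avoid the inaccurate lines and, by Lemma 2, $M_{I\times J}$ has rank $r$.

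Let $U\Sigma Q^\top$ be the rank-$r$ truncated SVD of $Y_{I\times J}$, and put $\Sigma^\star=U^\top M_{I\times J}Q$. Then $\|\Sigma-\Sigma^\star\|_{\rm op}\le d\epsilon$, and both matrices have least singular value at least $2^{-L-1}$. Since $M$ has rank $r$,
$$M=(M_{:,J}Q)\left((\Sigma^\star)^{-1}U^\top M_{I,:}\right).$$
This represents $M$ by vectors $z_i\in\mathbb R^r$. Both factors have operator norm $2^{O(L)}$. By Definition 2, the vectors of any row or column basis therefore form a matrix with least singular value at least $2^{-O(L)}$.

The same formula with $Y$ and $\Sigma$ gives computable vectors $\hat z_i$. They satisfy $\|\hat z_i-z_i\|\le\Gamma_0\epsilon$ for all but $u$ lines.

**Deleting the inaccurate lines.** Suppose at most $t\le u$ retained lines have $\|\hat z_i-z_i\|>\epsilon'$, where $\epsilon'\le1/\Gamma_0$. The matrix represented by $(\hat z_i)$ is then $\Gamma_0\epsilon'$-accurate on the retained block outside $t$ lines. Apply Lemma 12 with this tolerance.

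We will halve $t$ in each round, so at most $4u$ lines are ever deleted. Hence at least $k-5u\ge k/2$ disjoint column bases consist of retained columns with vector error at most $\epsilon'$.

Consider a retained row with $\|\hat z_i-z_i\|>\Gamma_0^2\epsilon'$. Its entry errors are
$$\langle\hat z_i-z_i,\hat z_j\rangle+\langle z_i,\hat z_j-z_j\rangle.$$
By the singular value bound, each of these bases contains a column where this error exceeds $\Gamma_0\epsilon'$ in magnitude. The same holds with rows and columns exchanged. By Lemma 12, at most $60t\ell/(p_1k)\le t/2$ retained lines have vector error above $\Gamma_0^2\epsilon'$.

Repeat with $(t/2,\Gamma_0^2\epsilon')$ in place of $(t,\epsilon')$. After $O(\ell)$ rounds, every retained line has vector error at most $\Gamma_0^{O(\ell)}\epsilon$.

**Regression.** Take one more fresh sample. Since $4u<k/2$, Lemma 2 shows that with probability $1-n^{-13}$, every row has revealed entries on a basis of retained columns, and symmetrically for every column.

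For each line, fit its revealed entries by least squares against the vectors $\hat z_j$ of the retained lines that cross it. Each system has least singular value at least $2^{-O(L)}$. So we recover every $z_i$ to within $\Gamma_0^{O(\ell)}\epsilon$. Return the matrix represented by these estimates. ∎

## E Semi-random matrix completion

**Theorem 2.** *Let $M\in\mathbb R^{d\times d}$ have rank $r\ge1$, range $L$ and $k(M)\ge k$. Let $\epsilon\in(0,1)$ and $\frac{c\log^{13}d}{k}\le p\le1$. Given $r,L,k,\epsilon$ and one $p$-semi-random sample of $M$ with $m$ entries, an algorithm returns a factored $\widehat M$ of rank at most $r$ such that*
$$\|\widehat M-M\|_F\le\epsilon$$
*with probability at least $1-d^{-10}$. It runs in time $(m+d)\cdot\mathrm{poly}(\frac dk,L,\log\frac d\epsilon)$.*

*Proof.* Use Lemma 1 to obtain $O(\ell^2)$ fresh samples. We describe one run, which uses $O(\ell)$ of them.

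Start with $Y=0$, $u=d$ and accuracy parameter $\frac\epsilon3\Gamma^{-3\ell-1}$. Trivially, $Y$ has this accuracy outside $u$ lines. While $u>16\theta k$, do the following.

1. Apply Proposition 2 with $A=[d]$ and $t=u$. The result is accurate on $[d]\times B$ outside $t'=\theta(u+k)\le2u$ lines, where $|B^c|\le2u$.
2. Apply Proposition 2 to the transpose, with parameters $(B,t',2u)$ in place of $(A,t,u)$.

The result is accurate on the whole matrix outside
$$2t'+\theta(2u+k)\le4\theta(u+k)\le u/2$$
lines, so we may halve $u$. After at most $3\ell$ calls the loop ends, and we apply Proposition 3. Each call multiplies the accuracy parameter by $\Gamma$. So the run has Frobenius error at most $\epsilon/3$ with probability at least $\frac34$, conditionally on the past.

Perform $O(\ell)$ runs, aborting any that exceeds its time bound. With probability $1-d^{-10}$, more than half succeed. Return an output that is within $2\epsilon/3$ of the outputs of more than half of the runs. Such an output exists, and it is within $\epsilon$ of $M$. Each distance is computed from the factorizations in time $O(dr^2)$. ∎

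*Proof of Corollary 1.* We use Proposition 3 of [15], which states the following. Let $M$ be symmetric, of rank $r$ and $\mu$-incoherent, and observed with symmetric entrywise noise at most $\Delta_1$. Suppose we are given a factored symmetric matrix of rank $r'\ge r$ that is within $d\Delta_1$ of $M$ in Frobenius norm, on a principal submatrix omitting at most $d/(10^4\mu r'\log d)$ indices. Let $Q'=\mathrm{poly}(\mu,r',\log d)$. Then a $\frac{Q'}d$-semi-random sample yields, with high probability and in time $O(mQ')$, a factored estimate with entrywise error $Q'\Delta_1$.

Split the sample in two by Lemma 1, and let $y$ be the first part. Apply our Proposition 1 with $q=t_0=0$, $\rho=r$, rate $c\mu r^2\ell^{15}/d$, and noise parameter
$$\Delta'=\Delta+\epsilon\|y\|_\infty\le2\Delta+\epsilon\|M\|_\infty.$$
If $M\ne0$, then $\Delta'>0$ with high probability by Lemmas 2 and 3. So we return zero if $\Delta'=0$.

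After symmetrization, the output has rank $r'=O(r\ell^4)$. Its Frobenius error is $O(d\Delta')$ outside $O(d/(c\mu r\ell^5))$ indices. For large $c$, the quoted result applies to the second part of the sample with $\Delta_1=O(\Delta')$. ∎
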